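\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\title{Derivative-free constrained optimization at an unknown noise level:\\
the price of equality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies smooth nonconvex optimization in $n$ variables with black-box constraints, a feasible starting point and an objective that is bounded below. Every evaluation carries an arbitrary error of size at most $\delta$. The method is told neither $\delta$, nor the Lipschitz constant $L$ of the gradients, nor the constant $\sigma$ of a quantitative Mangasarian--Fromovitz condition. Let $\kappa=L/\sigma$, and fix the scale of the objective and the number $m$ of equality constraints. We give a deterministic algorithm that, for every $\eps\le1$ above a floor of order $\sqrt{nL\delta}/\sigma$, returns $\eps$-critical points after
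$\widetilde O\big(n(\kappa\eps^{-2}+\kappa^{(m-1)/2})\big)$
evaluations, for any number of inequality constraints. We then prove that the second term is necessary. For $m\ge2$, a randomized method that is told none of the three constants, and that withstands some positive error level on one fixed convex quadratic program, needs $\Omega(\kappa^{(m-1)/2})$ evaluations on problems with \emph{exact} data in $2m$ variables. The term disappears as soon as any one of $\delta$, $L$, $\sigma$ is known. The dependence of the floor on these three constants is optimal, and $\Omega(\kappa\eps^{-2})$ evaluations are needed in high dimension even if all of them are known.
\end{abstract}

\section{Introduction}\label{sec:intro}

The output of a simulation code is usually polluted by numerical errors whose size the user cannot state. It is natural to ask for an optimizer that needs no such statement. It should converge quickly if the data happen to be exact, and otherwise come as close to a solution as the errors permit. In this paper we determine what this requirement costs for the program
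\begin{equation}\label{eq:problem}
\begin{split}
&\min_{x\in\R^n} f(x)\\
\text{s.t.}\quad & c_i(x)\le 0,\ i=1,\dots,r,\qquad h_j(x)=0,\ j=1,\dots,m,
\end{split}
\end{equation}
where $r,m\ge0$ and all functions are smooth, possibly nonconvex, and available only through inexact values.

Our starting point is the algorithm NOWPAC of Augustin and Marzouk \cite{AM}. It is a trust region method for inequality constraints, which steers its trial steps into the feasible domain by an offset called the inner boundary path. Augustin and Marzouk single out the situation in which the errors can be neither tuned nor bounded in advance. They give a convergence result for errors that decay faster than the squared trust region radius. For persistent errors they propose to stop when the model Hessians begin to grow, and they leave open how accurate the resulting design is. Equality constraints are outside their scope.

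Persistent errors in constrained problems have since been analyzed by Oztoprak, Byrd and Nocedal \cite{OBN} and by Sun and Nocedal \cite{SN}, whose methods for equality constraints take the noise level as an input; see \cite{CDW,OB} for inequality constraints. The level can be estimated from difference tables \cite{MW}, but the guarantees for this rest on a stochastic model of the errors. The method of \cite{BGMT} tolerates noise in the gradient of the objective, and \cite{LMZ} is a recent derivative-free method with feasible iterates. Without constraints, implicit filtering \cite{GK} avoids the noise level by seeking a point that is a minimum at all scales, an idea that we borrow. On the negative side, Bakushinskii \cite{Bak} showed that ill-posed linear equations cannot be regularized in the worst case without the noise level, because one data set may be the noisy data of one problem and the exact data of another. Prices for unknown parameters are also known in stochastic convex optimization \cite{CH}. We are not aware of an earlier complexity bound, upper or lower, for methods that must cope with \eqref{eq:problem} under arbitrary bounded errors without knowing any problem constants.

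We make three contributions. To describe them, let $\delta$ bound the errors, let $L$ be the Lipschitz constant of the gradients, let $\sigma$ be the constant of the constraint qualification in Assumption~\ref{ass:main}, and put $\kappa=L/\sigma$. The starting point is feasible and $f$ is bounded below. In this summary we suppress logarithms and the dependence on $m$ and on the scale of $f$.

First, we construct an algorithm without parameters that reaches every accuracy $\eps\le1$ above a floor of order $\sqrt{nL\delta}/\sigma$, and keeps it, after
\begin{equation}\label{eq:headline}
\widetilde O\Big(n\big(\kappa\eps^{-2}+\kappa^{(m-1)/2}\big)\Big)
\end{equation}
evaluations (Theorem~\ref{thm:upper}). For $m=0$ every accepted point satisfies the observed constraints. This supplies, for a different algorithm, the kind of error estimate left open in \cite{AM}. Second, the term $\kappa^{(m-1)/2}$ can be dropped if any \emph{one} of $\delta$, $L$, $\sigma$ is known (Theorem~\ref{thm:informed}). Third, it cannot be dropped otherwise. If a method that is told none of the three merely gets near the solution of one fixed quadratic program with $m\ge2$ linear equations under all sufficiently small errors, then it needs $\Omega(\kappa^{(m-1)/2})$ evaluations on exact problems (Theorem~\ref{thm:lower}). Such a method can be made to compute Brouwer fixed points.

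Thus, for inequality constraints and up to three equations, our bound is the same with and without knowledge of the constants. From four equations on, ignorance provably raises the exponent of $\kappa$, to exactly $(m-1)/2$. In particular, a parameter-free method whose complexity on exact data is polynomial in $\kappa$, with a degree independent of $m$, is unstable under arbitrarily small errors once $m$ is large (Corollary~\ref{cor:unstable}). We count evaluations only, and we do not claim that the powers of $n$ or the logarithms are optimal.

Section~\ref{sec:framework} fixes the problem class and the models. The algorithm is stated in Section~\ref{sec:algorithm} and analyzed in Section~\ref{sec:convergence}. Section~\ref{sec:informed} treats the variants with one known constant, and Section~\ref{sec:lower} contains the lower bounds. We close with Section~\ref{sec:conclusions}; one auxiliary lemma is proved in the appendix.

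\section{The black-box framework}\label{sec:framework}

One \emph{evaluation} at $x\in\R^n$ returns the numbers $\tilde f(x)$, $\tilde c_i(x)$, $\tilde h_j(x)$, where
\begin{equation}\label{eq:noise}
|\tilde\phi(x)-\phi(x)|\le\delta\qquad\text{for all }x\in\R^n,\ \phi\in\{f,c_1,\dots,c_r,h_1,\dots,h_m\}.
\end{equation}
Nothing else is assumed about the errors, and $\delta=0$ is allowed. As in \cite{AM}, infeasible points may be evaluated. We write $\|\cdot\|$ for the Euclidean norm, $B(0,\rho)$ for the closed ball, and $t^\pm=\max\{0,\pm t\}$. The matrices $\nabla c$ and $\nabla h$ have the constraint gradients as columns. The constraint violation is
\[
v(x):=\max\{0,\ c_1(x),\dots,c_r(x),\ |h_1(x)|,\dots,|h_m(x)|\}.
\]
Its observed counterpart $\tilde v$ is defined in the same way, so that $|\tilde v-v|\le\delta$.

\begin{assumption}\label{ass:main}
There are constants $L,M\ge1$ and $\sigma\in\,]0,1]$ such that the following hold.
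\begin{enumerate}
\item[(a)] The functions $f$, $c_i$, $h_j$ have $L$-Lipschitz gradients on $\R^n$.
\item[(b)] The starting point $x_0$ is feasible, $f\ge f(x_0)-M$ on $\R^n$, and $\|\nabla f(x)\|\le M$ whenever $f(x)\le f(x_0)+1$.
\item[(c)] For all $x$ with $v(x)\le\sigma$, all $\mu\in\R^r_+$ and all $\lambda\in\R^m$,
\[
\|\nabla c(x)\mu+\nabla h(x)\lambda\|+\sum_i\mu_i\,c_i(x)^-\ \ge\ \sigma\big(\|\mu\|_1+\|\lambda\|_1\big).
\]
\end{enumerate}
\end{assumption}

We denote this class of problems by $\cP(L,\sigma,M)$ and call $\kappa:=L/\sigma$ its condition number. Part (c) is the dual form of the Mangasarian--Fromovitz condition, made quantitative. By compactness it holds for some $\sigma$ if that condition holds at all feasible points and $\{v\le t\}$ is bounded for some $t>0$.

\begin{definition}\label{def:critical}
For a problem in $\cP(L,\sigma,M)$, a point $x$ is \emph{$\eps$-critical} if there are $\mu\in\R^r_+$ and $\lambda\in\R^m$ with
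\[
v(x)\le\sigma\eps,\qquad \|\nabla f(x)+\nabla c(x)\mu+\nabla h(x)\lambda\|\le\eps,\qquad \sum_i\mu_i|c_i(x)|\le\eps .
\]
\end{definition}

The definition refers to the exact functions. The factor $\sigma$ prevents the first condition from becoming void when the constraints are multiplied by a small number.

Given a center $x$ and a radius $\rho$, let $g^\phi$ be the forward difference gradient of $\tilde\phi$ at $x$ with increment $\rho/\sqrt n$, and let
\[
\ell^\phi(d):=\tilde\phi(x)+\langle g^\phi,d\rangle .
\]
We call these the \emph{models at $(x,\rho)$}. Together they cost $n+1$ evaluations. The matrices $G^c$ and $G^h$ have columns $g^{c_i}$ and $g^{h_j}$, and $\ell^v:=\max_{i,j}\{0,\ell^{c_i},|\ell^{h_j}|\}$. Put
\[
\bar\delta:=4n\delta,\qquad E(\rho):=L\rho^2+\bar\delta .
\]
A difference quotient with increment $t$ has error at most $Lt/2+2\delta/t$. Hence $\|g^\phi-\nabla\phi(x)\|\le L\rho/2+2n\delta/\rho$, and for $\|d\|\le\rho$ we obtain
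\begin{subequations}
\begin{align}
\|g^\phi-\nabla\phi(x)\|&\le \frac{E(\rho)}{2\rho},\qquad
\|g^\phi-\nabla\phi(x+d)\|\le\frac{3E(\rho)}{2\rho},\label{eq:grad}\\
|\tilde\phi(x+d)-\ell^\phi(d)|&\le L\rho^2+(2n+2)\delta\le E(\rho).\label{eq:value}
\end{align}
\end{subequations}
These are the usual bounds for fully linear models \cite{CSV} with an added error term.

\section{The algorithm}\label{sec:algorithm}

The algorithm alternates tangential steps with restorations of feasibility, in the manner of inexact restoration methods \cite{MP}. The difficulty is to decide when a restoration has succeeded. For an inequality it suffices to observe $\tilde c_i\le0$, which gives $c_i\le\delta$ whatever $\delta$ is. For an equation, a test $|\tilde h_j|\le t$ may be impossible to pass if $t\ll\delta$, and it loses accuracy if $t\gg\delta$. We therefore ask instead that zero lie in the convex hull of the values of $\tilde h$ on a small simplex. Section~\ref{sec:prelim} explains how such a simplex is found, and Section~\ref{sec:thealg} assembles the algorithm.

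\subsection{Preliminaries}\label{sec:prelim}

The algorithm runs in stages $k=0,1,2,\dots$. In stage $k$ we use
\[
N:=2^k,\qquad \cR:=\{2^{-k},2^{-k+1},\dots,1\},\qquad p:=\max\{2,m-1\}.
\]

\begin{definition}
An \emph{inner section} at $(y,R)$ with margin $\beta\in\,]0,1]$ is an affine map $d:[-1,1]^m\to B(0,R)$ such that the models at $(y,R)$ satisfy
\[
\ell^h(d(s))=\beta s\quad\text{and}\quad \ell^{c_i}(d(s))\le-\beta\qquad\text{for all }s\in[-1,1]^m\text{ and all }i .
\]
\end{definition}

For $m=0$ the cube is a single point, and an inner section is a step that keeps a margin from the modeled boundary. This is the purpose of the inner boundary path in \cite{AM}. For $m\ge1$ the section keeps the margin while crossing the equations transversally. Since the linear part of $d$ maps $s$ to $(d(s)-d(-s))/2$, we have
\begin{equation}\label{eq:dlip}
\|d(s)-d(s')\|\le R\,\|s-s'\|_\infty .
\end{equation}

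Given an inner section at $(y,R)$ with $R\in\cR$, the \emph{zero search} proceeds as follows. Divide $[-1,1]^m$ into equal cubic cells, $2^q$ along each edge, where
\[
q:=\lceil p^{-1}\log_2(NR)\rceil\in\{0,\dots,k\},
\]
and triangulate the cells in the standard way \cite{Kuhn}. Let $\hat h$ and $\hat c$ be the piecewise linear interpolants of $s\mapsto\tilde h(y+d(s))$ and $s\mapsto\tilde c(y+d(s))$. Vertices are evaluated only when they are needed.

First evaluate the vertices on the boundary of the cube, which determines $\hat h$ there. If $\hat h$ vanishes somewhere on the boundary, a zero has been found. If not, the Brouwer degree of $\hat h$ on the cube is defined, and the search fails if it is $0$. If the degree is nonzero, split the cube into $2^m$ equal subcubes and evaluate the vertices on their boundaries. Either a zero appears on one of these boundaries, or, by additivity of the degree, some subcube has nonzero degree and we continue with it. A single cell with nonzero degree contains a zero, which can be computed from the values at its vertices.

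Let $s^*$ be the zero found; for $m=0$ it is the only point of the cube. The search returns $z_1:=y+d(s^*)$ if $\hat c(s^*)\le0$, and fails otherwise. Simplicial approximation and bisection by degree are classical; see \cite{Scarf,Kuhn,Kearfott}, and \cite{CD} for the evaluation count of such schemes.

\subsection{The algorithm}\label{sec:thealg}

Ties in all subproblems are broken by an arbitrary fixed rule.

\begin{algorithm}[Restoration at $y$ with radius $R\in\cR$]\label{alg:restore}\leavevmode
\begin{description}
\item[\tt STEP 1: Inner section.] Compute an inner section at $(y,R)$ with the largest margin $\beta$. If there is none, fail.
\item[\tt STEP 2: Certified point.] Run the zero search to obtain $z_1$. If the search fails, fail.
\item[\tt STEP 3: Reduction of the violation.] Set $z=z_1$ and $\gamma=\tilde v(z_1)/R$. For $t\in\cR$ let $d_t$ minimize $\ell^v$ over $B(0,t)$, with the models at $(z,t)$. If $\tilde v(z)>0$ and some $t\in\cR$ satisfies
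\begin{equation}\label{eq:slope}
\tilde v(z+d_t)\le\tilde v(z)-\gamma t,
\end{equation}
replace $z$ by $z+d_t$ and repeat with the same $\gamma$. Otherwise return $z$.
\end{description}
\end{algorithm}

\begin{algorithm}[Optimization without problem constants]\label{alg:main}
The current answer is initially $x_0$. For $k=0,1,2,\dots$, set $x=x_0$ and perform sweeps. A \emph{sweep} runs through the levels $R\in\cR$ in increasing order, and at each level makes the following trial for every $\rho\in\cR$.
\begin{description}
\item[\tt STEP A: Tangential step.] With the models at $(x,\rho)$, let $d$ solve
\begin{equation}\label{eq:tangent}
\min\ \langle g^f,d\rangle\quad\text{s.t.}\quad \|d\|\le\rho,\quad (G^h)^Td=0,\quad \langle g^{c_i},d\rangle\le\tilde c_i(x)^-\ \text{ for all }i .
\end{equation}
\item[\tt STEP B: Restoration.] Apply Algorithm~\ref{alg:restore} at $y=x+d$ with radius $R$.
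\item[\tt STEP C: Acceptance.] If it returns a point $z$ with $\tilde f(z)\le\tilde f(x)-R$, set $x=z$ and begin a new sweep.
\end{description}
When a sweep ends without an acceptance, $x$ becomes the current answer and the stage ends.
\end{algorithm}

Note that $d=0$ is feasible in \eqref{eq:tangent}, and that none of $\delta,L,\sigma,M,\eps$ is used. For $m=0$ the zero search returns only points with $\tilde v(z_1)=0$, so every accepted point satisfies $\tilde c\le0$. The algorithm has no stopping test. It is interrupted when the budget is exhausted, and we show that its answers stay good from a certain time on.

\section{Convergence to approximate critical points}\label{sec:convergence}

Throughout this section Assumption~\ref{ass:main} and \eqref{eq:noise} hold. In Section~\ref{sec:reliable} we identify the radii at which the models inherit the constraint qualification. In Section~\ref{sec:restorations} we show that every restored point is nearly feasible, even if it was found at a radius where the models are meaningless. Section~\ref{sec:proof} completes the proof of \eqref{eq:headline}.

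\subsection{Reliable radii}\label{sec:reliable}

Put $\theta:=1/(16(m+1))$. We call $\rho\in\,]0,1]$ \emph{reliable} if $E(\rho)\le\theta\sigma\rho$. The algorithm cannot tell which radii are reliable. If $\rho$ is reliable, then $\delta\le E(\rho)/4\le\sigma\rho/64$.

\begin{lemma}\label{lem:regular}
Let $\rho$ be reliable and $v(x)\le\sigma$. The models at $(x,\rho)$ satisfy
\begin{equation}\label{eq:modelcq}
\|G^c\mu+G^h\lambda\|+\sum_i\mu_i\tilde c_i(x)^-\ge\frac\sigma2\big(\|\mu\|_1+\|\lambda\|_1\big)\qquad(\mu\ge0).
\end{equation}
For every $b\in\R^m$ with $\|b\|_\infty\le\sigma\rho/2$ there is $d\in B(0,\rho)$ with $(G^h)^Td=b$ and $\ell^{c_i}(d)\le\tilde c_i(x)^+-\sigma\rho/2$ for all $i$. In particular,
\begin{equation}\label{eq:reduce}
\min_{\|d\|\le\rho}\ell^v(d)\le\big(\tilde v(x)-\sigma\rho/2\big)^+ .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:grad} each model gradient is within $\theta\sigma/2$ of the true gradient at $x$, and each value is within $\sigma/64$ of the true value. So \eqref{eq:modelcq} follows from Assumption~\ref{ass:main}(c). Let $K=\{(\mu,\lambda):\mu\ge0,\ \|\mu\|_1+\|\lambda\|_1\le1\}$. By the minimax theorem,
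\begin{align*}
&\min_{\|d\|\le\rho}\ \max_{(\mu,\lambda)\in K}\ \Big[\sum_i\mu_i\big(\langle g^{c_i},d\rangle-\tilde c_i(x)^-+\tfrac{\sigma\rho}2\big)+\langle\lambda,(G^h)^Td-b\rangle\Big]\\
&\qquad=\max_{(\mu,\lambda)\in K}\Big[-\rho\|G^c\mu+G^h\lambda\|-\sum_i\mu_i\tilde c_i(x)^-+\tfrac{\sigma\rho}2\|\mu\|_1-\langle\lambda,b\rangle\Big].
\end{align*}
The right-hand side is nonpositive by \eqref{eq:modelcq} and $\rho\le1$. A minimizer $d$ therefore has the stated properties. For \eqref{eq:reduce}, let $b_j$ be the point of $[-\sigma\rho/2,\sigma\rho/2]$ nearest to $-\tilde h_j(x)$.
\end{proof}

\begin{lemma}\label{lem:section}
If $R$ is reliable and $\tilde v(y)\le\sigma R/4$, there is an inner section at $(y,R)$ with margin at least $4E(R)$.
\end{lemma}

\begin{proof}
Put $\beta=4\theta\sigma R\ge4E(R)$. We have $v(y)\le\sigma$, so Lemma~\ref{lem:regular} applies, and each vector it provides satisfies $\ell^{c_i}(d)\le-\sigma R/4\le-\beta$. This settles the case $m=0$. For $m\ge1$ we have $m\beta\le\sigma R/4$, so we may take $b=\pm m\beta e_j-\tilde h(y)$. We obtain vectors $d_j^\pm$ with $\ell^h(d_j^\pm)=\pm m\beta e_j$. The convex combination
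\[
d(s)=\frac1m\sum_{j=1}^m\Big(\frac{1+s_j}2\,d_j^++\frac{1-s_j}2\,d_j^-\Big)
\]
is the required section.
\end{proof}

\subsection{Successful restorations}\label{sec:restorations}

Besides the fact that $z_1$ lies on the section, we use only two properties of {\tt STEP 2}.
\begin{enumerate}
\item[(P1)] For every $y$ and every $R\in\cR$, a returned point satisfies $\tilde v(z_1)\le\max\{16\bar\delta,\ \sigma R/8\}$.
\item[(P2)] If $R$ is reliable and $\beta\ge4E(R)$, a point is returned.
\end{enumerate}

\begin{lemma}\label{lem:search}
The zero search uses at most $8^m(k+1)NR$ evaluations and satisfies {\rm(P2)}. If $N\ge(32\kappa)^{p/2}$, it also satisfies {\rm(P1)}.
\end{lemma}

\begin{proof}
For $m=0$ one evaluation is made. Let $m\ge1$. At each of at most $k+1$ subdivision levels, the evaluated vertices lie on at most $3m$ grid hyperplanes. Each of these contains
\[
(2^q+1)^{m-1}\le\big(4(NR)^{1/p}\big)^{m-1}\le4^{m-1}NR
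\]
vertices, because $NR\ge1$ and $p\ge m-1$. Since $3m\,4^{m-1}\le8^m$, the count follows.

Suppose that $\beta>E(R)$. By \eqref{eq:value}, the inequalities $\|\hat h(s)-\beta s\|_\infty<\beta$ and $\hat c(s)<0$ hold at all vertices, and hence on the whole cube. For $m\ge1$, the linear homotopy from $\hat h$ to $s\mapsto\beta s$ thus has no zero on the boundary, and the degree is $1$. So a zero is found and accepted, which proves (P2).

Now let $z_1$ be returned. Then $z_1=\sum_l\alpha_ly_l$ is a convex combination of evaluated points with
\[
\sum_l\alpha_l\tilde h(y_l)=0,\qquad\sum_l\alpha_l\tilde c(y_l)\le0,\qquad\|y_l-z_1\|\le2^{1-q}R,
\]
where the last bound is \eqref{eq:dlip}. Expand a constraint function $\phi$ around $z_1$. The linear terms cancel, so
\[
\Big|\phi(z_1)-\sum_l\alpha_l\phi(y_l)\Big|\le2LR^24^{-q}\le2LR^2(NR)^{-2/p}\le2LRN^{-2/p}\le\frac{\sigma R}{16}.
\]
The third inequality uses $R\le1$ and $p\ge2$. Hence $\tilde v(z_1)\le2\delta+\sigma R/16\le\max\{4\delta,\sigma R/8\}$.
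\end{proof}

Property (P1) is related to the error indicator of \cite{AM}. If the value observed at $z_1$ disagrees with the interpolant by more than curvature can explain, then the errors are as large as the disagreement, and no further reduction is needed. Otherwise {\tt STEP 3} finishes the work.

\begin{lemma}\label{lem:restore}
{\tt STEP 3} makes at most $NR$ moves, and a point $z$ returned by Algorithm~\ref{alg:restore} satisfies $\|z-y\|\le2R$. If {\rm(P1)} and {\rm(P2)} hold, then moreover:
\begin{enumerate}
\item[(a)] every returned point satisfies $\tilde v(z)\le\sigma t$ for every reliable $t\in\cR$;
\item[(b)] a point is returned whenever $R$ is reliable and $\tilde v(y)\le\sigma R/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\gamma=0$, no move is made. Otherwise \eqref{eq:slope} shows that the radii of the moves sum to at most $\tilde v(z_1)/\gamma=R$. Each of them is at least $1/N$, and $\|z_1-y\|\le R$. This proves the first sentence. Part (b) follows from Lemma~\ref{lem:section} and (P2).

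For (a), let $t\in\cR$ be reliable. If $\tilde v(z_1)\le16\bar\delta$, then $\tilde v(z)\le16E(t)\le\sigma t$. Otherwise (P1) gives $\gamma\le\sigma/8$ and $v(z)\le\sigma/8+\delta\le\sigma$. Suppose that $\tilde v(z)>\sigma t$ at the returned point. Then \eqref{eq:value} and \eqref{eq:reduce} give
\[
\tilde v(z+d_t)\le\tilde v(z)-\sigma t/2+\theta\sigma t\le\tilde v(z)-\gamma t,
\]
so {\tt STEP 3} would not have stopped.
\end{proof}

\subsection{Proof of the complexity bound}\label{sec:proof}

A restoration with a large radius is expensive. The order of the sweep ensures that it is rarely attempted.

\begin{lemma}\label{lem:cost}
If $\delta\le1/2$, stage $k$ ends after $O\big(M(n+8^m)(k+1)^3N\big)$ evaluations, with an absolute implied constant.
\end{lemma}

\begin{proof}
During a stage, $\tilde f(x)$ decreases in total by at most $M+2\delta\le2M$. A sweep that reaches level $R$ either is the last one or ends with a decrease of at least $R$. So at most $2M/R+1\le3M/R$ sweeps reach level $R$, and each makes at most $k+1$ trials there.

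A trial spends $O(n)$ evaluations on the models at $x$ and $y$ and on the point $z_1$. It spends at most $8^m(k+1)NR$ in the zero search, and at most $(NR+1)(k+1)(n+2)$ in {\tt STEP 3}. Since $NR\ge1$, level $R$ costs $O(M(n+8^m)(k+1)^2N)$ evaluations over the whole stage. There are $k+1$ levels.
\end{proof}

The accuracy that can be reached is
\begin{equation}\label{eq:floor}
\eps_\delta:=2^{12}(m+1)^{3/2}M\,\frac{\sqrt{nL\delta}}{\sigma}.
\end{equation}
We have made no attempt to optimize the numerical constants.

\begin{lemma}\label{lem:accuracy}
Let $\eps\in\,]0,1]$ with $\eps\ge\eps_\delta$. Suppose that in stage $k$ the properties {\rm(P1)} and {\rm(P2)} hold and
\[
N\ge N_\eps:=2^{16}(m+1)^2M^2\kappa\eps^{-2}.
\]
Then the result of the stage is $\eps$-critical.
\end{lemma}

\begin{proof}
We begin by choosing three radii. Let $R_\eps=\theta^2\eps^2/(16M^2\kappa)$, so that $N_\eps=16/R_\eps$. Let $R$ and $\rho$ be the powers of two with
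\[
\tfrac12R_\eps<R\le R_\eps,\qquad \tfrac18\sqrt{R/\kappa}<\rho\le\tfrac14\sqrt{R/\kappa},
\]
and put $t=R/8$. Since $\sqrt{\kappa R}\le\theta\eps/(4M)\le\eps/(64M)$, we have
\begin{equation}\label{eq:ratio}
\frac R\rho\le8\sqrt{\kappa R}\le\frac{\eps}{8M},
\qquad\frac1N\le t\le R\le\rho\le\frac{\theta}{2\kappa}.
\end{equation}
The condition $\eps\ge\eps_\delta$ implies $\bar\delta\le\theta\sigma R_\eps/32\le\theta\sigma t/2$. Hence $t$, $R$ and $\rho$ belong to $\cR$ and are reliable. In addition,
\begin{equation}\label{eq:Erho}
L\rho^2\le\sigma R/16,\qquad 4\delta\le E(\rho)\le\sigma R/8 .
\end{equation}

Let $x$ be the result of the stage. It is $x_0$ or a restored point, so $\tilde v(x)\le\sigma t=\sigma R/8$, in the second case by Lemma~\ref{lem:restore}(a). Consequently
\begin{equation}\label{eq:feas}
v(x)\le\tilde v(x)+\delta\le\sigma R/4\le\sigma\eps .
\end{equation}
Also $f(x)\le f(x_0)+2\delta\le f(x_0)+1$, so $\|\nabla f(x)\|\le M$.

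Consider the trial $(R,\rho)$ of the last sweep, with tangential step $d$ and predicted decrease $\Delta=-\langle g^f,d\rangle$. The constraints of \eqref{eq:tangent} give $\ell^v(d)\le\tilde v(x)$. Therefore $\tilde v(x+d)\le\tilde v(x)+E(\rho)\le\sigma R/4$. By Lemma~\ref{lem:restore} the restoration returns a point $z$ with $\|z-x-d\|\le2R$. This point was rejected, so by \eqref{eq:grad}
\[
-R-2\delta<f(z)-f(x)\le-\Delta+\tfrac12E(\rho)+2MR+\tfrac L2(3\rho)^2 .
\]
With \eqref{eq:Erho} this yields $\Delta\le4MR$, and \eqref{eq:ratio} gives $\Delta/\rho\le\eps/2$.

Apart from the ball, the constraints of \eqref{eq:tangent} are affine, and they hold at the center of the ball. Strong duality therefore holds with dual attainment: there are $\mu\ge0$ and $\lambda$ with
\begin{equation}\label{eq:dual}
\rho\,\|g^f+G^c\mu+G^h\lambda\|+\sum_i\mu_i\tilde c_i(x)^-=\Delta .
\end{equation}
Put $\Lambda=\|\mu\|_1+\|\lambda\|_1$. From \eqref{eq:modelcq}, \eqref{eq:dual} and $\rho\le1$ we get
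\[
\tfrac12\sigma\Lambda\le\|g^f\|+\Delta/\rho\le M+\tfrac\theta2+\tfrac12\le2M,
\]
so $\Lambda\le4M/\sigma$. By \eqref{eq:grad}, \eqref{eq:ratio} and \eqref{eq:Erho}, each model gradient is within $\sigma R/(16\rho)\le\sigma\eps/(128M)$ of the true one. Hence
\[
\|\nabla f(x)+\nabla c(x)\mu+\nabla h(x)\lambda\|\le\frac\eps2+\Big(1+\frac{4M}\sigma\Big)\frac{\sigma\eps}{128M}\le\eps .
\]
Finally, $|c_i(x)|\le\tilde c_i(x)^-+\tilde v(x)+\delta$. So \eqref{eq:feas} and \eqref{eq:dual} give $\sum_i\mu_i|c_i(x)|\le\Delta+\Lambda\sigma R/4\le5MR\le\eps$.
\end{proof}

\begin{theorem}\label{thm:upper}
Apply Algorithm~\ref{alg:main} to a problem in $\cP(L,\sigma,M)$ whose evaluations satisfy \eqref{eq:noise}. Let $\eps\in\,]0,1]$ with $\eps\ge\eps_\delta$, and put
\[
N_*:=\max\big\{2^{16}(m+1)^2M^2\kappa\eps^{-2},\ (32\kappa)^{(m-1)/2}\big\}.
\]
After $O\big(M(n+8^m)N_*\log^3N_*\big)$ evaluations, and at all later times, the current answer is $\eps$-critical. The implied constant is absolute.
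\end{theorem}

\begin{proof}
We have $N_*\ge(32\kappa)^{p/2}$, by the second entry of the maximum if $m\ge3$ and by the first if $m\le3$. By Lemmas~\ref{lem:search} and~\ref{lem:accuracy}, every stage with $2^k\ge N_*$ has an $\eps$-critical result. Since $\eps_\delta\le1$ forces $\delta\le1/2$, Lemma~\ref{lem:cost} applies to all stages. Summing its bound up to the first stage with $2^k\ge N_*$ gives the claim.
\end{proof}

\section{Variants with one known constant}\label{sec:informed}

Only the zero search is responsible for the quantities $8^m$ and $\kappa^{(m-1)/2}$. If one constant is known, {\tt STEP 2} can be replaced by a chord iteration on the section. Let $\Pi$ be the projection onto $[-1,1]^m$, and compute
\[
s^0=0,\qquad s^{l+1}=\Pi\big(s^l-\beta^{-1}\tilde h(y+d(s^l))\big),\qquad z_1=y+d(s^{2k+4}).
\]
Return $z_1$ if the applicable one of the following tests is passed, and fail otherwise:
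\begin{enumerate}
\item[(i)] if $\delta$ is known: $\tilde v(z_1)\le4\delta+N^{-2}/16$;
\item[(ii)] if $\sigma$ is known: $\tilde v(z_1)\le\sigma R/8$;
\item[(iii)] if $L$ is known: $\beta\ge4LR^2$.
\end{enumerate}
To know a constant means to be given a value for which \eqref{eq:noise} or Assumption~\ref{ass:main} holds. The bounds then refer to that value.

\begin{theorem}\label{thm:informed}
Under the hypotheses of Theorem~\ref{thm:upper}, the answer of each of the three variants is $\eps$-critical after $O(MnN_\eps\log^3N_\eps)$ evaluations and at all later times, where $N_\eps=2^{16}(m+1)^2M^2\kappa\eps^{-2}$.
\end{theorem}

\begin{proof}
The new {\tt STEP 2} uses $O(k+1)$ evaluations, so Lemma~\ref{lem:cost} holds without the term $8^m$. By Lemma~\ref{lem:accuracy} it remains to verify (P1) and (P2) for $N\ge N_\eps$. Such $N$ satisfy $N\ge1/\sigma$, and hence $N^{-2}\le\sigma R$ for all $R\in\cR$. We first show that
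\begin{equation}\label{eq:chord}
\beta\ge3E(R)\quad\Longrightarrow\quad\tilde v(z_1)\le4\delta+N^{-2}/16 .
\end{equation}
By \eqref{eq:value}, on the whole section we have $\tilde c<0$ and $\|s-\beta^{-1}\tilde h(y+d(s))\|_\infty\le1/3$, so the projection is never active. Let $\Gamma(s)=s-\beta^{-1}h(y+d(s))$. The $j$th component of $\beta(\Gamma(s)-\Gamma(s'))$ equals $\langle g^{h_j}-\nabla h_j(\xi),d(s)-d(s')\rangle$ for some $\xi$ with $\|\xi-y\|\le R$. By \eqref{eq:grad} and \eqref{eq:dlip}, $\Gamma$ is therefore $\frac12$-Lipschitz in the maximum norm. The numbers
\[
a_l=\|\tilde h(y+d(s^l))\|_\infty=\beta\|s^{l+1}-s^l\|_\infty
\]
thus satisfy $a_0\le1$ and $a_{l+1}\le a_l/2+2\delta$. This proves \eqref{eq:chord}.

Property (P2) now follows for all three tests; for (ii) note that $4\delta\le\sigma R/16$ if $R$ is reliable. Property (P1) is clear for (ii). It holds for (i) because $4\delta+N^{-2}/16\le\max\{8\delta,\sigma R/8\}$. For (iii) it follows in the same way from \eqref{eq:chord} if $\beta\ge3E(R)$. In the remaining case $4LR^2\le\beta<3E(R)$ we have $LR^2<3\bar\delta$, so $E(R)<4\bar\delta$. Then \eqref{eq:value} gives $\tilde v(z_1)\le\beta+E(R)<4E(R)<16\bar\delta$.
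\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section a \emph{method} is any rule, possibly randomized, that chooses evaluation points adaptively and has an answer $x_Q$ after $Q$ evaluations. It knows $n$, $r$, $m$ and $x_0$, and its computations between evaluations are unrestricted. It is \emph{uninformed} if it is told none of $\delta$, $L$, $\sigma$. Section~\ref{sec:stability} shows that uninformed methods must pay the second term in \eqref{eq:headline}. Section~\ref{sec:allmethods} treats the first term and the floor.

\subsection{The cost of stability}\label{sec:stability}

Let $m\ge2$, $r=0$ and $n=2m$, and write $x=(u,w)\in\R^m\times\R^m$. Consider the quadratic program
\begin{equation}\label{eq:qp}
\min\ \tfrac12\|w\|^2\quad\text{s.t.}\quad u=0,\qquad x_0=(0,e_1).
\end{equation}
Its solution is the origin, at distance $1$ from the starting point.

\begin{definition}\label{def:stable}
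An uninformed method is \emph{stable} if there are $\delta_0\in\,]0,1]$ and $Q_0\ge1$ with the following property. Whenever \eqref{eq:qp} is observed with errors bounded by $\delta_0$, and $Q\ge Q_0$, we have $\|x_Q\|_1\le1/4$ with probability at least $3/4$.
\end{definition}

This is a weak demand. It concerns one problem and one fixed accuracy, $\delta_0$ may be as small as we like, and $Q_0$ may be as large as we like. Algorithm~\ref{alg:main} is stable by Theorem~\ref{thm:upper}, since \eqref{eq:qp} lies in $\cP(1,m^{-1/2},2)$ and its $\eps$-critical points satisfy $\|x\|_1\le2m\eps$.

We use the query complexity of fixed points, whose study goes back to \cite{HPV}. A map $F:\{0,\dots,T\}^m\to\{0,\pm e_1,\dots,\pm e_m\}$ is a \emph{discrete Brouwer function} if $z+F(z)$ always lies in the grid, and $\|F(z)-F(z')\|_\infty\le1$ whenever $\|z-z'\|_\infty\le1$. Every such function has a zero.

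\begin{theorem}[Chen and Teng {\cite[Theorem 2.2]{CT}}]\label{thm:CT}
For each $m\ge2$ there are $b_m>0$ and $T_m$ such that, for $T\ge T_m$, every randomized algorithm that finds a zero of each discrete Brouwer function on $\{0,\dots,T\}^m$ makes at least $b_mT^{m-1}$ queries in expectation on some such function.
\end{theorem}

As in Bakushinskii's argument \cite{Bak}, we build data that can be read in two ways. Here the two readings do have a common good answer, but finding it amounts to finding a zero of $F$.

\begin{theorem}\label{thm:lower}
Let $m\ge2$ and $\delta_0\in\,]0,1]$. There are $b>0$ and $\kappa_0$, depending only on $m$ and $\delta_0$, with the following property. Let an uninformed method be stable with constants $\delta_0$ and $Q_0$, and let
\[
L\ge\frac{16}{\delta_0},\qquad 0<\sigma\le\frac{\delta_0}{32\sqrt m},\qquad\kappa=\frac L\sigma\ge\kappa_0,\qquad Q_0\le Q\le b\,\kappa^{(m-1)/2}.
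\]
Then there is a problem in $\cP(L,\sigma,2)$ with $n=2m$ and $r=0$, evaluated without errors, on which
\[
v(x_Q)>\frac{\sigma}{4\sqrt m}
\]
with probability greater than $1/4$. On this event $x_Q$ is not $\eps$-critical for any $\eps\le1/(4\sqrt m)$. The problem has the objective of \eqref{eq:qp}, and its constraint Jacobian has full rank everywhere.
\end{theorem}

\begin{proof}
\emph{Construction.} Put
\[
a=\frac{\delta_0}4,\qquad\eta=2\sqrt m\,\sigma\le\frac a4,\qquad\tau=\sqrt{\frac{20m\eta}L},\qquad T=\Big\lfloor\frac a\tau\Big\rfloor=\Big\lfloor a\sqrt{\frac{\kappa}{40m^{3/2}}}\Big\rfloor .
\]
Choose $\kappa_0$ so large that $T\ge\max\{1,T_m\}$. Define
\[
\psi(t)=2a\tanh\Big(\frac{\eta t}{2a}\Big),\qquad S(t)=\int_0^t\min\Big\{1,\frac{\operatorname{dist}(s,[0,a])}a\Big\}\,ds,\qquad\zeta=\psi(1)\in[\eta/2,\eta].
\]
The function $S$ vanishes on $[0,a]$, is negative to the left of this interval and positive to the right. It satisfies $|S(t)-t|\le3a/2$ everywhere, $|S|\le a/2$ on $[-a,2a]$, and $S'=1$ outside $[-a,2a]$.

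Let $F$ be a discrete Brouwer function on $\{0,\dots,T\}^m$. One query reveals $F(0)$, which is $0$ or one of the $e_j$. In the first case we have a zero. In the second we permute the coordinates so that $F(0)=e_1$. Let $\Phi$ be the smooth interpolant of $-F$ from Lemma~\ref{lem:interp}. We keep $f$ and $x_0$ from \eqref{eq:qp} and use the constraints
\begin{equation}\label{eq:hard}
h_j(u,w)=\zeta\,\Phi_j(u/\tau)+S(u_j)+\psi(w_j),\qquad j=1,\dots,m .
\end{equation}
One evaluation of $h$ costs at most $2^m$ queries of $F$.

\emph{First reading: noisy data for \eqref{eq:qp}.} For all $(u,w)$,
\begin{equation}\label{eq:close}
|h_j(u,w)-u_j|\le\tfrac a4+\tfrac{3a}2+2a\le\delta_0 .
\end{equation}

\emph{Second reading: exact data for a problem in $\cP(L,\sigma,2)$.} We have $h(x_0)=-\zeta F(0)+\zeta e_1=0$. The rest of Assumption~\ref{ass:main}(b) is clear for $f=\|w\|^2/2$. Both $S'$ and $\psi'$ are $(1/a)$-Lipschitz. By Lemma~\ref{lem:interp}(a), $\nabla h_j$ is therefore Lipschitz with constant
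\[
\frac{10m\zeta}{\tau^2}+\frac2a\le\frac L2+\frac L2 ,
\]
which gives Assumption~\ref{ass:main}(a). For (c), let $\|h(u,w)\|_\infty\le\sigma$ and fix $j$.
\begin{itemize}
\item If $u_j\notin[-a,2a]$, then $u_j/\tau\notin[0,T]$. By Lemma~\ref{lem:interp}(c), $\partial h/\partial u_j=e_j$.
\item If $u_j\in[-a,2a]$, then $|\psi(w_j)|\le\sigma+\zeta+a/2\le a$. The hyperbolic tangent is then at most $1/2$ in modulus, so $\partial h/\partial w_j=\psi'(w_j)e_j$ with $\psi'(w_j)\ge3\eta/4$.
\end{itemize}
In both cases, the entry of $\nabla h\,\lambda$ that belongs to $u_j$ or the one that belongs to $w_j$ has modulus at least $\frac34\eta|\lambda_j|$. Hence $\|\nabla h\,\lambda\|\ge\frac34\eta\|\lambda\|\ge\sigma\|\lambda\|_1$. Since $\psi'>0$, the Jacobian has full rank at every point of $\R^{2m}$.

\emph{A common answer reveals a zero.} Suppose that
\begin{equation}\label{eq:both}
\|w\|_1\le\frac14\qquad\text{and}\qquad\|h(u,w)\|_\infty\le\frac\sigma{4\sqrt m}.
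\end{equation}
By Lemma~\ref{lem:interp}(c), the numbers $\Phi_j(u/\tau)$ and $S(u_j)$ never have opposite signs. Using $|\psi(t)|\le\eta|t|$, we find
\[
\zeta\|\Phi(u/\tau)\|_1\le\sum_j\big|\zeta\Phi_j(u/\tau)+S(u_j)\big|\le\|h(u,w)\|_1+\eta\|w\|_1\le\frac\eta8+\frac\eta4<\zeta .
\]
By Lemma~\ref{lem:interp}(b), querying the $2^m$ vertices of a unit cell that contains $u/\tau$ yields a zero of $F$.

\emph{Conclusion.} Suppose that on every problem \eqref{eq:hard} the method achieves $v(x_Q)\le\sigma/(4\sqrt m)$ with probability at least $3/4$. The method is uninformed, so its run is the same under both readings. By \eqref{eq:close} and stability it also achieves $\|x_Q\|_1\le1/4$ with probability at least $3/4$. Thus $x_Q$ satisfies \eqref{eq:both} with probability at least $1/2$. Repeating independent runs until a zero is seen, we find a zero of any $F$ with at most $1+2\cdot2^m(Q+1)\le2^{m+3}Q$ queries in expectation. Theorem~\ref{thm:CT} gives
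\[
2^{m+3}Q\ge b_mT^{m-1}\ge b_m\Big(\frac a2\sqrt{\frac\kappa{40m^{3/2}}}\Big)^{m-1}.
\]
This contradicts $Q\le b\kappa^{(m-1)/2}$ if $b$ is small enough in terms of $m$ and $\delta_0$.
\end{proof}

One may let $\sigma\to0$ with $L$ fixed, or $L\to\infty$ with $\sigma$ fixed. In the second case the feasibility tolerance is a constant, so the bound is not caused by the factor $\sigma$ in Definition~\ref{def:critical}.

\begin{corollary}\label{cor:unstable}
Let $D\ge1$ and $m>2D+1$. Suppose that an uninformed method has the following guarantee, for all $L$, $\sigma$ and $\eps$, on exactly evaluated problems in $\cP(L,\sigma,2)$ with $n=2m$ and $r=0$: for $Q\ge C(m,\eps)\kappa^D$, the answer $x_Q$ is $\eps$-critical with probability at least $3/4$. Then the method is not stable.
\end{corollary}

\begin{proof}
Otherwise apply Theorem~\ref{thm:lower} with $\eps=1/(4\sqrt m)$, with $Q=\lceil\max\{Q_0,C(m,\eps)\kappa^D\}\rceil$, and with $\kappa$ large.
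\end{proof}

Such methods exist for every $D>1$: run variant (i) of Section~\ref{sec:informed} with the value $\delta=0$ built in. For $m\ge4$ an uninformed method can therefore be nearly linear in $\kappa$ on exact data, or it can be stable, but it cannot be both.

\begin{remark}
The equations \eqref{eq:hard} can be written as the $m+1$ inequalities $h_j\le0$ and $-\frac1m\sum_jh_j\le0$. For $m\ge2$ no two of their gradients point in opposite directions, and the Abadie condition holds because the Jacobian of $h$ has full rank. So the Abadie and pairwise angle conditions of \cite[Assumption~2.2]{AM} do not exclude these problems. What makes inequalities cheap in Theorem~\ref{thm:upper} is the inward direction provided by the Mangasarian--Fromovitz condition.
\end{remark}

\subsection{Bounds that hold for all methods}\label{sec:allmethods}

The remaining bounds follow from standard arguments. We use the following result of Carmon, Duchi, Hinder and Sidford \cite[Theorem~2]{CDHS}. There is an absolute constant $b_0>0$ such that, in sufficiently high dimension, a randomized algorithm needs $b_0L\Delta_0\eps_0^{-2}$ queries to query a point with $\|\nabla\phi\|\le\eps_0$ with probability at least $1/2$, in the worst case over functions $\phi$ with $L$-Lipschitz gradient and $\phi(0)-\inf\phi\le\Delta_0$.

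\begin{proposition}\label{prop:all}
Let $m\ge0$, $r=1$, $L\ge1$, $0<\sigma\le(m+1)^{-1/2}$ and $0<\eps\le1/2$. Consider methods that are told all constants.
\begin{enumerate}
\item[(a)] Let $n$ be large enough in terms of $m$, $\kappa$ and $\eps$. If $x_Q$ is $\eps$-critical with probability at least $1/2$ on all exactly evaluated problems in $\cP(L,\sigma,5)$, then $Q+1\ge b_0(m+1)^{-1/2}\kappa\eps^{-2}$.
\item[(b)] Let $n\ge m+2$, $0<\delta\le\sigma$ and $\eps\le\sqrt{L\delta}/(3\sigma\sqrt{m+1})$. For every method and every $Q$ there is a problem in $\cP(L,\sigma,5)$, observed with errors at most $\delta$, on which $x_Q$ is $\eps$-critical with probability at most $1/3$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\bar\sigma=\sqrt{m+1}\,\sigma\le1$ and write $x=(s,y,u)\in\R^{n-m-1}\times\R\times\R^m$. Let $\phi$ have an $L$-Lipschitz gradient, with $\phi(0)=0$ and $\phi\ge-\bar\sigma$. Consider
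\[
\min\ \tfrac12(y+3)^2\quad\text{s.t.}\quad\phi(s)-\bar\sigma y\le0,\quad u=0,\qquad x_0=0 .
\]
This problem lies in $\cP(L,\sigma,5)$; Assumption~\ref{ass:main}(c) follows from the $y$- and $u$-components of the gradients. Let $x$ be $\eps$-critical. The bound on the violation gives $y\ge-3/2$. The $y$-component of the residual then gives $\mu\bar\sigma\ge y+3-\eps\ge1$, and the $s$-component gives
\begin{equation}\label{eq:embed}
\|\nabla\phi(s)\|\le\bar\sigma\eps .
\end{equation}
Part (a) follows from the cited result with $\Delta_0=\bar\sigma$ and $\eps_0=\bar\sigma\eps$, counting the answer as one more query.

For (b), take $\phi(s)=\frac\delta2\big(\sin(\nu s_1+\vartheta)-\sin\vartheta\big)$ with $\nu=\sqrt{2L/\delta}$ and a uniformly random phase $\vartheta$. Since $|\phi|\le\delta$, the inequality constraint may be observed as $-\bar\sigma y$. The answer is then independent of $\vartheta$. Condition \eqref{eq:embed} requires $|\cos(\nu s_1+\vartheta)|\le1/2$, which has probability $1/3$. Hence some phase has the stated property.
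\end{proof}

\section{Conclusions}\label{sec:conclusions}

Under a quantitative Mangasarian--Fromovitz condition, and from a feasible start, black-box constrained problems can be solved down to an accuracy of order $\sqrt\delta$ without any knowledge of the errors or of the problem constants. With inequalities and at most three equations, this takes $\widetilde O(n\kappa\eps^{-2})$ evaluations. With $m\ge4$ equations an additional $\kappa^{(m-1)/2}$ appears, and its exponent is sharp. A valid bound on the noise, on the curvature, or on the regularity of the constraints removes it. So the noise level that the methods of \cite{OBN,SN} ask for can be traded for other information, but it cannot be dispensed with at polynomial cost.

Several questions remain. We have not determined the optimal dependence on $n$ or the necessary logarithmic factors. Algorithm~\ref{alg:main} was designed for its worst-case bound, and we have not tested it numerically. Finally, the errors in Theorem~\ref{thm:lower} are smooth, and so they are unlike the rough errors at which the indicator of \cite{AM} is aimed. It would be useful to know the weakest roughness condition on the errors under which the fixed point search can be avoided.

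\appendix
\section{An auxiliary lemma}

Let $F$ be a discrete Brouwer function on $\{0,\dots,T\}^m$. Extend it to $\mathbb Z^m$ by giving each point the value of the nearest grid point. A value of the extension costs one query, and a zero of the extension gives a zero of $F$. Let $\chi(t)=\cos^2(\pi t/2)$ for $|t|\le1$ and $\chi(t)=0$ otherwise, and put
\[
\Phi(\xi):=-\sum_{z\in\mathbb Z^m}F(z)\prod_{i=1}^m\chi(\xi_i-z_i),\qquad\xi\in\R^m .
\]
A \emph{unit cell} is a set $z+[0,1]^m$ with $z\in\mathbb Z^m$.

\begin{lemma}\label{lem:interp}
The map $\Phi$ has the following properties.
\begin{enumerate}
\item[(a)] $\Phi=-F$ on $\mathbb Z^m$, $\|\Phi\|_\infty\le1$, and each $\Phi_j$ has a $10m$-Lipschitz gradient. On a unit cell, $\Phi$ is determined by the values of $F$ at its vertices.
\item[(b)] If no vertex of a unit cell is a zero of $F$, then $\|\Phi\|_1=1$ on that cell.
\item[(c)] On each of the half-spaces $\{\xi_j\le0\}$ and $\{\xi_j\ge T\}$, the map $\Phi$ does not depend on $\xi_j$. On the first $\Phi_j\le0$, and on the second $\Phi_j\ge0$.
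\end{enumerate}
\end{lemma}

\begin{proof}
Since $\chi(t)+\chi(t-1)=1$ on $[0,1]$, the value of $\Phi$ on a unit cell is a convex combination of the values of $-F$ at its vertices. The function $\chi$ is continuously differentiable, with $|\chi'|\le\pi/2$, and $|\chi''|\le\pi^2/2$ away from $\pm1$. In each coordinate at most two translates of $\chi$ are nonzero. So $\Phi_j$ is continuously differentiable, and inside each cell its second partial derivatives are bounded by $\pi^2$. Its gradient is therefore Lipschitz with constant $\pi^2m\le10m$. This proves (a).

The nearest point map does not increase distances in the maximum norm. Hence no two vertices of a cell carry the opposite values $e_j$ and $-e_j$. No cancellation occurs in the convex combination, which proves (b).

If $\xi_j\ge T$, only points with $z_j\ge T$ contribute to $\Phi(\xi)$. At these points $F(z)$ does not depend on $z_j$, and $F(z)\ne e_j$ because $z+F(z)$ stays in the grid on the face $z_j=T$. This gives (c) on the second half-space. The first is symmetric.
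\end{proof}

\end{document}
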